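\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newcommand{\EC}{\mathcal{E}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\PT}{\widetilde{\mathcal{P}}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\aB}{\mathbf{a}}
\newcommand{\uB}{\mathbf{u}}
\newcommand{\vB}{\mathbf{v}}
\newcommand{\xB}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Metagenomic Binning Threshold: \\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Metagenomic binning is the task of sorting DNA fragments, called contigs, by the species they came from.
Greenberg and Shomorony modeled it as the clustering of $N$ sequences of length $\bar L\log N$ drawn from $M$ unknown Markov processes.
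They located the threshold for perfect binning at $\bar L=1/C_{\min}$, where $C_{\min}$ is the least Chernoff Information between two species.
We give a short proof that needs no large-deviation principle and no clique search.
Two elementary inequalities reduce both directions to the overlap between the laws of two species, and one change of measure evaluates that overlap.
Below the threshold, the error probability of every rule tends to one.
We also correct the original statement at the threshold itself, where perfect binning turns out to be possible.
\end{abstract}

\section{Introduction}

Sequencing a microbial community produces fragments of many genomes at once.
Assembly joins them into longer pieces, the \emph{contigs}, which must then be grouped by species.
A widely used signal for this step is the frequency of four-letter words, which varies little along a bacterial genome but differs between genomes \cite{Noble}.

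Greenberg and Shomorony \cite{GS} turned this observation into a probabilistic model.
Each of $M$ species is an unknown third-order Markov process, and each of $N$ contigs is a sample of length $L=\bar L\log N$ from a random species.
Their main theorem states that all contigs can be binned correctly, with probability tending to one, exactly when
\[
\bar L>\frac1{C_{\min}},
\]
where $C_{\min}$ is the least Chernoff Information between two species.
Their proof estimates the species from large cliques in a graph on the contigs.
It then computes a testing exponent from Sanov's theorem for Markov chains, which requires convexity and topological lemmas about the decision regions.
Finally, it appeals to continuity to replace the true distributions by the estimates.
A later journal version \cite{GSJ} also rests on the large-deviation principle.\footnote{This is according to its abstract. Our comments on particular statements and proofs refer to the arXiv version of \cite{GS}.}

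Our proof is organized around one number, the largest \emph{overlap} between the laws $P_1,\dots,P_M$ of a contig under the different species:
\begin{equation}\label{eq:beta}
\beta=\max_{k\ne\ell}\sum_{\xB}\min\{P_k(\xB),P_\ell(\xB)\}.
\end{equation}
Log-likelihoods that are accurate to within $t$ misplace a contig with probability at most $M4^t\beta$, and ordinary least-squares clustering gives $t=o(L)$.
In the other direction, about $2N\beta/M$ contigs have labels that are fair coin flips even after all the data are seen.
Since $\beta$ is roughly $2^{-LC_{\min}}$, the threshold follows.
The only outside results used are the Perron--Frobenius theorem and the convergence theorem for finite Markov chains.

One case of the original statement is false.
It asserts that perfect binning is impossible at $\bar L=1/C_{\min}$, whereas we show that it is always possible there.
This takes two further lemmas, which the rest of the proof does not use.

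The individual tools are classical.
The testing exponent for two known Markov processes goes back to Koopmans \cite{Koopmans}, and precise asymptotics of the Bayes risk were studied by Nagaev \cite{Nagaev}.
Our change of measure is the tilting of Miller \cite{Miller}, used for testing and tail bounds in \cite{NK,WH,MA}.
Following a rough clustering by likelihood reassignment is standard \cite{LZ,DGGT}, and the idea of absorbing estimation error into a slack in the likelihood test appears in \cite{DGGT}, which obtains Chernoff error rates for other mixture models.
Lee et al.\ \cite{LJPY} analyze a two-stage method for Markov mixtures and obtain near-optimal rates in terms of a KL divergence.
Our least-squares bound is the usual comparison with the true centers, as in \cite{LR}, and our converse uses the decomposition behind maximal coupling \cite[Ch.~4]{LP}.
Recovery at the threshold has a known parallel in the stochastic block model \cite{Abbe}.

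Section~\ref{sec:problem} gives the model and the theorem.
Sections~\ref{sec:ach} and~\ref{sec:conv} prove achievability and the converse, Section~\ref{sec:crit} treats equality, and Section~\ref{sec:disc} compares the argument with the original.
The Appendix contains the three deferred proofs.

\section{Problem Statement}\label{sec:problem}

We use the model of \cite{GS}, with logarithms in base $2$.
Let $\XC=\{A,C,G,T\}$ and let $\PC$ be the set of distributions on $\XC^4$, with the Euclidean norm $\|\cdot\|$.
For $p\in\PC$, $\aB\in\XC^3$ and $b\in\XC$, write $p(\aB)=\sum_b p(\aB b)$ and $p(b|\aB)=p(\aB b)/p(\aB)$.
Let $\PT$ consist of the strictly positive $p\in\PC$ with
\begin{equation}\label{eq:consistent}
\sum_{b}p(\aB b)=\sum_b p(b\aB)\qquad\text{for all }\aB\in\XC^3.
\end{equation}
Each $p\in\PT$ defines a stationary third-order Markov process.
We denote its law on $\XC^L$ by the matching capital letter:
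\[
P(\xB)=p(x_1x_2x_3)\prod_{j=1}^{L-3}p(x_{j+3}|x_jx_{j+1}x_{j+2}).
\]
The $L-3$ four-letter substrings of $\xB$ are its \emph{windows}, and $\hat p_\xB\in\PC$ is their empirical distribution.

Under $P$, the windows form a stationary, irreducible, aperiodic finite Markov chain with marginal $p$.
The $j$-step transition probabilities of such a chain converge geometrically \cite[Thm.~4.9]{LP}, so the covariances of the window indicators are summable over the lag.
Hence
\begin{equation}\label{eq:lln}
\E_P\,\hat p_\xB=p,\qquad \E_P\|\hat p_\xB-p\|^2=O(1/L).
\end{equation}

\subsection{Metagenomic Binning Problem}

Fix $M\ge2$ and distinct $p_1,\dots,p_M\in\PT$.
Independently for $i=1,\dots,N$, a label $z_i$ is drawn uniformly from $\{1,\dots,M\}$ and a contig $\xB_i$ is drawn from $P_{z_i}$.
We are given $M$ and the contigs, but neither the labels nor the $p_k$.

\subsection{Perfect Binning}

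A decision rule is a map $\delta:\XC^L\to\{1,\dots,M\}$, which may be chosen after seeing the contigs.
It errs if some bin receives two species:
\[
\EC_\delta=\{\exists\, i,j:\ z_i\ne z_j,\ \delta(\xB_i)=\delta(\xB_j)\}.
\]
We fix $\bar L>0$, let $N\to\infty$, and take $L=\bar L\log N$, rounded up or down.
Thus $N=\Theta(2^{L/\bar L})$.
Implied constants may depend on $\bar L$ and the species.
We write $Y=O_{\Pr}(a)$ if $\limsup_N\Pr(|Y|>ta)\to0$ as $t\to\infty$.

\begin{definition}
The species are \textbf{resolvable} if $\Pr(\EC_{\delta_N})\to0$ for some sequence of decision rules $\delta_N$.
\end{definition}

\subsection{Main Result}

The conditional relative entropy is
\[
D_c(\mu\|p)=\sum_{\aB,b}\mu(\aB b)\log\frac{\mu(b|\aB)}{p(b|\aB)}.
\]
It is positive for distinct $\mu,p\in\PT$, because positive transition probabilities determine the stationary distribution.

\begin{definition}[\cite{GS}]
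The \textbf{Chernoff Information} of distinct $p,q\in\PT$ is
\begin{equation}\label{eq:chernoff}
C(p,q)=\min_{\substack{\mu\in\PT\\ D_c(\mu\|p)=D_c(\mu\|q)}}D_c(\mu\|p).
\end{equation}
\end{definition}

Theorem~\ref{thm:overlap} below shows that the minimum is attained and positive.

\begin{theorem}\label{thm:main}
Let $C_{\min}=\min_{k\ne\ell}C(p_k,p_\ell)$.
\begin{enumerate}
\item[(a)] If $\bar L>1/C_{\min}$, then Algorithm~\ref{alg}, which uses only $M$ and the contigs, has $\Pr(\EC_\delta)\to0$.
\item[(b)] If $\bar L<1/C_{\min}$, then $\Pr(\EC_\delta)\to1$ for every sequence of rules, even rules that know $p_1,\dots,p_M$.
\item[(c)] If $\bar L=1/C_{\min}$, then Algorithm~\ref{alg} has $\Pr(\EC_\delta)\to0$.
\end{enumerate}
Thus the species are resolvable if and only if $\bar L\ge1/C_{\min}$.
\end{theorem}

Parts (a) and (b) give \cite[Thm.~1]{GS} for every $\bar L\ne1/C_{\min}$, and part (c) corrects the remaining case.

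\section{Achievability}\label{sec:ach}

Algorithm~\ref{alg} fits $M$ centers by least squares and then applies the binning rule of \cite{GS}.
Ties are broken arbitrarily.
If a center has a zero entry, the algorithm may return any rule.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{Contigs $\xB_1,\dots,\xB_N$, number of species $M$}
\KwResult{Decision rule $\delta$}
Choose $\tilde p_1,\dots,\tilde p_M\in\PC$ to minimize $\sum_{i=1}^N\min_k\|\hat p_{\xB_i}-\tilde p_k\|^2$\;
$\delta(\xB)\longleftarrow\argmin_k D_c(\hat p_\xB\|\tilde p_k)$\;
\caption{Least Squares, Then Reassignment}
\label{alg}
\end{algorithm}

\subsection{Estimating Distributions}

\begin{lemma}\label{lem:centers}
The centers can be renumbered so that $\tilde p_k\to p_k$ in probability for every $k$.
\end{lemma}

\begin{proof}
Let $y_i$ be the index of a center nearest to $\hat p_{\xB_i}$.
The fitted centers cost no more than the true ones, so $\sum_i\|\hat p_{\xB_i}-\tilde p_{y_i}\|^2\le\sum_i\|\hat p_{\xB_i}-p_{z_i}\|^2$.
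By the triangle inequality, \eqref{eq:lln} and Markov's inequality,
\begin{equation}\label{eq:cost}
\sum_i\|\tilde p_{y_i}-p_{z_i}\|^2\le4\sum_i\|\hat p_{\xB_i}-p_{z_i}\|^2=O_{\Pr}\Big(\frac NL\Big).
\end{equation}
With probability tending to one, every species has at least $N/(2M)$ contigs.
So \eqref{eq:cost} gives $\min_\ell\|\tilde p_\ell-p_k\|^2=O_{\Pr}(1/L)$ for each $k$.
As the $p_k$ are distinct, their nearest centers are distinct with probability tending to one.
\end{proof}

We adopt this numbering, which has no effect on $\EC_\delta$.

\subsection{Binning Contigs}

Minimizing $D_c(\hat p_\xB\|\tilde p_k)$ over $k$ is the same as maximizing
\[
W_k(\xB)=\prod_{j=1}^{L-3}\tilde p_k(x_{j+3}|x_jx_{j+1}x_{j+2}).
\]
Let $\Delta=\max_{k,\xB}|\log W_k(\xB)-\log P_k(\xB)|$, with $\Delta=\infty$ if a center has a zero entry.
The maps $p\mapsto\log p(b|\aB)$ are Lipschitz near each $p_k$.
By Lemma~\ref{lem:centers} there is therefore a constant $c$ such that, with probability tending to one,
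\begin{equation}\label{eq:delta}
\Delta\le c+cL\max_k\|\tilde p_k-p_k\|.
\end{equation}
In particular, $\Delta/L\to0$ in probability.

Let $t\ge0$.
If $\Delta\le t$ and a contig $\xB$ of species $k$ goes to bin $\ell\ne k$, then $P_k(\xB)\le2^tW_k(\xB)\le2^tW_\ell(\xB)\le4^tP_\ell(\xB)$.
So $\xB$ lies in the set
\[
\big\{\xB:\ P_k(\xB)\le4^t\min\{P_k(\xB),P_\ell(\xB)\}\big\}.
\]
This set does not depend on the data, and by \eqref{eq:beta} its $P_k$-probability is at most $4^t\beta$.
A union bound over contigs and wrong bins gives
\begin{equation}\label{eq:ach}
\Pr(\EC_\delta)\le\Pr(\Delta>t)+4^tMN\beta.
\end{equation}

It remains to evaluate the overlap.

\begin{theorem}\label{thm:overlap}
For distinct $p,q\in\PT$, the minimum $C=C(p,q)$ in \eqref{eq:chernoff} is attained and positive, and
\[
2^{-LC-O(\sqrt L)}\le\sum_{\xB\in\XC^L}\min\{P(\xB),Q(\xB)\}\le O(2^{-LC}).
\]
\end{theorem}

The sum is twice the Bayes error for equal priors, so this is a form of the known testing exponent (\cite{Koopmans}, \cite[Thm.~2]{GS}).
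We prove it directly in Section~\ref{app:overlap}.

Now let $\bar L>1/C_{\min}$, and take $t=\epsilon L$ with $0<2\epsilon<C_{\min}-1/\bar L$.
The first term in \eqref{eq:ach} tends to zero, and the second is $O(2^{L(2\epsilon+1/\bar L-C_{\min})})$, which also tends to zero.
This proves Theorem~\ref{thm:main}(a).

\section{Converse}\label{sec:conv}

Number the species so that the pair $1,2$ attains the maximum in \eqref{eq:beta}, and put $g=\min\{P_1,P_2\}$.
Independently \emph{mark} each contig that has $z_i\in\{1,2\}$, with probability $g(\xB_i)/P_{z_i}(\xB_i)$.
For both $k=1$ and $k=2$,
\[
\Pr(z_i=k,\ \xB_i=\xB,\ i\text{ is marked})=g(\xB)/M.
\]
Hence the number $K$ of marked contigs is binomial with parameters $N$ and $2\beta/M$.
Moreover, given all the contigs and marks, the $K$ marked labels are independent and uniform on $\{1,2\}$.

Condition on the contigs, the marks, and any independent randomness used by the rule.
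The bins are now fixed.
To avoid an error, the marked labels must be constant within each bin, and at most $2^M$ of their $2^K$ equally likely values have this property.
Therefore
\begin{equation}\label{eq:conv}
1-\Pr(\EC_\delta)\le2^M\,\E\,2^{-K}=2^M\Big(1-\frac\beta M\Big)^N.
\end{equation}
If $\bar L<1/C_{\min}$, Theorem~\ref{thm:overlap} gives
\[
N\beta\ge2^{L(1/\bar L-C_{\min})-O(\sqrt L)}\to\infty,
\]
so the right side of \eqref{eq:conv} tends to zero.
This proves Theorem~\ref{thm:main}(b).

\section{The Critical Length}\label{sec:crit}

Let $\bar L=1/C_{\min}$, so that $N=\Theta(2^{LC_{\min}})$.
The converse in \cite{GS} infers from the testing exponent that $N$ times the Bayes error does not vanish here.
However, the exponent gives only $N\beta=2^{o(L)}$, which does not decide the question.
Two refinements, proved in the Appendix, settle it.

\begin{lemma}\label{lem:rate}
For every $k$, $\|\tilde p_k-p_k\|=O_{\Pr}(1/L)$.
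\end{lemma}

\begin{lemma}\label{lem:littleo}
The sum in Theorem~\ref{thm:overlap} is $o(2^{-LC})$.
\end{lemma}

By Lemma~\ref{lem:littleo}, $N\beta\to0$.
By Lemma~\ref{lem:rate} and \eqref{eq:delta}, $\Delta=O_{\Pr}(1)$.
In \eqref{eq:ach}, let $N\to\infty$ with $t$ fixed, and then let $t\to\infty$.
This proves Theorem~\ref{thm:main}(c).

\section{Discussion}\label{sec:disc}

Each stage of the original proof has been replaced by a single calculation.
The cost comparison \eqref{eq:cost} does the work of the threshold graphs, the two clique lemmas and their tuning parameter, and it needs only a variance bound.
Inequality \eqref{eq:ach} replaces the continuity argument, and it allows the same contigs to be used for estimation and for binning.
The tilted chain \eqref{eq:tilt} below replaces the method of types, Sanov's theorem and the study of the decision regions.
The count \eqref{eq:conv} covers data-dependent rules and the relabeling of bins together, without identifying an optimal test.

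The proof also clarifies the comparison of distances made in \cite{GS}.
Euclidean distance suffices for locating the species, and the conditional relative entropy is used only in the final assignment.
For part (a), any constant-factor approximation to the least-squares problem is enough, since it changes only the constant $4$ in \eqref{eq:cost}.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:overlap}}\label{app:overlap}

We use the Perron--Frobenius theorem in the following form \cite[Sec.~8.4]{HJ}.
An irreducible nonnegative matrix has a unique positive right eigenvector whose entries sum to one.
The corresponding eigenvalue is positive and simple, so both vary continuously with the matrix.

Let $f(\aB b)=\log\frac{q(b|\aB)}{p(b|\aB)}$.
Then
\[
\langle\mu,f\rangle=D_c(\mu\|p)-D_c(\mu\|q),
\]
so the constraint in \eqref{eq:chernoff} is $\langle\mu,f\rangle=0$.

Write $\aB'$ for the last three letters of $\aB b$.
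For $s\in[0,1]$, let $T_s$ be the matrix on $\XC^3$ with entries $T_s(\aB,\aB')=p(b|\aB)2^{sf(\aB b)}$ and zeros elsewhere.
It is irreducible, since $T_s^3$ is positive.
If $h_s$ is its positive eigenvector and $\lambda_s$ the eigenvalue, then the numbers
\begin{equation}\label{eq:tilt}
r_s(b|\aB)=p(b|\aB)\,2^{sf(\aB b)}\,\frac{h_s(\aB')}{\lambda_s h_s(\aB)}
\end{equation}
are positive and sum to one over $b$.
Let $r_s\in\PT$ be the stationary window distribution of this chain.
It is continuous in $s$, because a stationary distribution is the positive eigenvector of the transposed transition matrix.

Since $T_0$ and $T_1$ are stochastic, $r_0=p$ and $r_1=q$.
So $\langle r_s,f\rangle$ passes from $-D_c(p\|q)<0$ to $D_c(q\|p)>0$.
Fix $s\in(0,1)$ with $\langle r_s,f\rangle=0$, and drop the subscript.
We now use \eqref{eq:tilt} twice.

First, take logarithms in \eqref{eq:tilt} and average over any $\mu\in\PT$ with $\langle\mu,f\rangle=0$.
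The terms in $h$ cancel by \eqref{eq:consistent}, leaving
\[
D_c(\mu\|p)=D_c(\mu\|r)-\log\lambda.
\]
So $r$ attains the minimum in \eqref{eq:chernoff}, and $C=-\log\lambda=D_c(r\|p)$.
This is positive because $r\ne p$.

Second, multiply \eqref{eq:tilt} over the windows of $\xB$, and let $S=S(\xB)$ be the sum of $f$ over those windows.
The factors $h$ telescope, and we obtain
\[
P(\xB)\asymp2^{-LC-sS}R(\xB).
\]
Here $\asymp$ means equality up to a factor between two positive constants that do not depend on $L$ or $\xB$.
Also $Q(\xB)\asymp2^SP(\xB)$, by the definition of $f$.
Taking the minimum and summing gives
\begin{equation}\label{eq:key}
\sum_\xB\min\{P,Q\}\asymp2^{-LC}\,\E_R\min\{2^{-sS},2^{(1-s)S}\}.
\end{equation}

The minimum on the right lies between $2^{-|S|}$ and $1$.
By Jensen's inequality, its expectation lies between $2^{-\E_R|S|}$ and $1$.
Finally, $S=(L-3)\langle\hat p_\xB-r,f\rangle$, so $\E_R|S|=O(\sqrt L)$ by \eqref{eq:lln}.
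\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:rate}}

Let $d=\min_{k\ne\ell}\|p_k-p_\ell\|$, and let $B$ be the number of indices with $y_i\ne z_i$.
With probability tending to one, $\|\tilde p_k-p_k\|\le d/2$ for all $k$.
Each such index then contributes at least $d^2/4$ to the left side of \eqref{eq:cost}.
Hence $B=O_{\Pr}(N/L)$.

We have $\sum_{i:y_i=k}(\hat p_{\xB_i}-\tilde p_k)=0$, since otherwise moving $\tilde p_k$ to the mean of these points would lower the cost.
Changing the condition $y_i=k$ to $z_i=k$ adds or removes at most $B$ terms, each of norm at most $2$.
If $n_k$ is the number of contigs of species $k$, it follows that
\[
n_k\|\tilde p_k-p_k\|\le2B+\Big\|\sum_{i:z_i=k}(\hat p_{\xB_i}-p_k)\Big\|.
\]
Given the labels, the terms of the last sum are independent and bounded, and they have mean zero by \eqref{eq:lln}.
Its norm is therefore $O_{\Pr}(\sqrt N)$.
The lemma follows because $\sqrt N=o(N/L)$, and $n_k\ge N/(2M)$ with probability tending to one.
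\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:littleo}}

Since $0<s<1$, the minimum on the right of \eqref{eq:key} is bounded and tends to zero as $|S|\to\infty$.
It suffices to show that $R(|S|\le\tau)\to0$ for each fixed $\tau$.
We do this by finding a binomial variable inside $S$, in the spirit of the Littlewood--Offord lemma \cite{Erdos}.

On words of length $m$, the mean of $S$ is $(m-3)D_c(q\|p)$ under the process $q$ and is negative under $p$.
So some $\uB,\vB\in\XC^m$ satisfy $S(\uB)-S(\vB)\ge(m-3)D_c(q\|p)$.
Overwriting the first three and last three letters of a word changes at most six windows.
Taking $m$ large, we can therefore fix $\uB,\vB\in\XC^m$ that both begin and end with $AAA$ and have $\gamma=S(\uB)-S(\vB)>0$.

Cut $\xB\sim R$ into $\lfloor L/m\rfloor$ blocks of length $m$ and a remainder.
Call a block \emph{free} if it equals $\uB$ or $\vB$, and let $J$ be the number of free blocks.
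Given the letters before it, each block is free with probability at least a positive constant.
So $J\to\infty$ in probability.

Condition on the positions of the free blocks and on all letters outside them.
Switching one free block from $\vB$ to $\uB$ changes only windows contained in that block, and it preserves $x_1x_2x_3$.
It thus adds $\gamma$ to $S$ and multiplies $R(\xB)$ by a fixed constant $\rho>0$.
Conditionally, then, $S$ is a constant plus $\gamma$ times a binomial variable with parameters $J$ and $\rho/(1+\rho)$.
At most $2\tau/\gamma+1$ values of this variable give $|S|\le\tau$, and its largest point probability tends to zero as $J\to\infty$.
Hence $R(|S|\le\tau)\to0$.
\hfill$\square$

\end{document}
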